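# Solvable Monotone Polynomial Second-Order Cone Complementarity Problems of Fixed Degree Need Only $\tilde O(\sqrt n\,\log(1/\delta))$ Newton Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The Second-Order Cone Complementarity Problem (SOCCP) contains the Nonlinear Complementarity Problem (NCP) and the optimality conditions of conic convex programs. Hayashi, Yamashita and Fukushima showed that smoothing and regularization solve a monotone SOCCP with a nonempty bounded solution set, even when its function is not Lipschitz continuous. However, iteration bounds comparable to those for linear problems have required a scaled Lipschitz or self-concordance condition, which fails already for cubic polynomials. In this paper, we remove this condition for polynomial functions. We propose a Newton method that also smooths the function itself, by a Gaussian distribution whose covariance is one of the unknowns. If the function has fixed degree and is monotone on the cone, and the problem has a solution, then the method reduces the natural residual to $\delta$ in $\tilde O(\sqrt n\log(1/\delta))$ iterations in exact arithmetic. The coefficients and the norm of a solution enter only through the logarithm. Each iteration solves one explicitly given linear system of order $n(n+3)/2$. We assume neither strict feasibility nor boundedness of the solution set.

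## 1 Introduction

This paper is concerned with the following second-order cone complementarity problem (SOCCP):

$$\text{Find } x\in\mathbb R^n \text{ such that } x\in\mathcal K,\quad f(x)\in\mathcal K,\quad x^Tf(x)=0. \tag{1.1}$$

Here $f:\mathbb R^n\to\mathbb R^n$ and $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$, where $n=n_1+\cdots+n_m$ and

$$\mathcal K^{n_i}=\{(z_1,z_2)\in\mathbb R\times\mathbb R^{n_i-1}\mid \|z_2\|\le z_1\}.$$

The function $f$ is *monotone* on a set if $(x-z)^T(f(x)-f(z))\ge0$ for all $x,z$ in that set. When every $n_i$ is 1, problem (1.1) is the Nonlinear Complementarity Problem (NCP). The Karush-Kuhn-Tucker (KKT) conditions of a convex program with second-order cone constraints also take the form (1.1), with $f$ monotone on $\mathcal K$ (see Section 5).

We measure accuracy by the natural residual

$$r(x):=x-[x-f(x)]_+ ,$$

where $[\cdot]_+$ is the projection onto $\mathcal K$. Its zeros are the solutions of (1.1).

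Fukushima, Luo and Tseng [8] constructed smoothing functions for this residual. Hayashi, Yamashita and Fukushima [9] proved that it is coercive when $f$ is strongly monotone, with no Lipschitz assumption. From this they obtained a convergent smoothing and regularization method for monotone problems with a nonempty bounded solution set; see also [10]. Their experiments include a cubic problem, and the iteration counts remain small even from distant starting points. It is natural to ask whether a Newton method can be proved fast, and not merely convergent, on such problems.

Three kinds of complexity results are available.

- **Path-following methods.** Monotone linear problems can be solved in $O(\sqrt n\log(1/\delta))$ Newton steps [12, 17]. A polynomial bound for a smoothing Newton method in symmetric cone programming was recently given in [7]. The nonlinear extensions assume a scaled Lipschitz condition [1, 19], or compatibility of $f$ with a self-concordant barrier [17, Chapter 7]. Both conditions bound the nonlinearity of $f$ in a direction $h$ by a multiple of $h^Tf'(x)h$. Both fail for $f(x)=(x-1)^3$ near $x=1$.
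- **Methods based on Lipschitz derivatives.** The bounds in [15, 21] do not depend on $n$. They grow as powers of $1/\delta$, of a Lipschitz constant, and of the distance to a solution.
- **Cutting plane methods.** These apply to general monotone functions [14, 16], but their iteration bounds are at least proportional to $n\log(1/\delta)$. The recent polynomial-time result for minimizing a convex polynomial over a polyhedron [20] also uses the ellipsoid method. For convex programs, the universal and entropic barriers [17, 4] lower the iteration count to the order $\sqrt n\log(1/\delta)$, but they are defined by integrals over convex bodies, which have no closed form in general.

The main purpose of this paper is to show that, up to a factor $\log n$, the bound for linear problems holds for every monotone polynomial of fixed degree. Let $|f|$ be the sum of the absolute values of the coefficients of $f$. Suppose that $f$ is monotone on $\mathcal K$ and that (1.1) has a solution $x^*$. We will show that a point $x\in\mathcal K$ with $\|r(x)\|\le\delta\le1$ can be found in

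$$O\Big(\sqrt n\,\ln(2n)\,\ln\frac{2n(1+|f|)(1+\|x^*\|)}{\delta}\Big)$$

Newton steps in exact arithmetic. The hidden constant is polynomial in the degree. Each step solves one linear system of order $n(n+3)/2$, whose entries are given by explicit formulas. To our knowledge, this is the first method with explicit iterations whose bound for this class is logarithmic in $1/\delta$ and sublinear in $n$, even for NCPs with a cubic function.

The method replaces $f(x)$ by the average $\mathbb Ef(x+B\xi)$, where $\xi$ is a standard Gaussian vector. A nonnegative polynomial may vanish, but its Gaussian average changes slowly in relative terms, at a rate that depends only on the degree. This supplies the inequality that $f$ itself lacks, provided that the covariance $BB^T$ matches the local metric of the problem. We therefore apply Newton's method to $x$ and $B$ together.

Several ingredients come from earlier work. For a gradient map, our equations for $x$ and $B$ are the stationarity conditions of the variational Gaussian approximation in statistics [18], whose convexity in a factor of the covariance is shown in [5]. The path-following framework is that of [17]. Controlling the change of a barrier Hessian in the Frobenius norm is the idea of strong self-concordance [13]. To handle nonsymmetric Jacobians, we use the classical identity behind Korn's inequality.

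In Section 2, we collect facts on the barrier of the cone and on Gaussian polynomials. In Section 3, we prove a quadratic estimate for the Newton step. In Section 4, we state the algorithm and bound its number of iterations. In Section 5, we treat unknown solution norms, convex programs and analytic functions. Section 6 contains final remarks.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $\operatorname{sym}Y=(Y+Y^T)/2$, and $f'$ is the Jacobian of $f$. We fix a degree bound $d\ge1$ and put

$$k:=d+1,\qquad \beta:=\frac{9^{-k}}{16},\qquad \kappa:=k\sqrt{1+\ln n},\qquad \theta_0:=\frac{10^{-5}}{k\kappa}.$$

We make no attempt to optimize numerical constants.

### 2.1 Barrier Function

For $z\in\operatorname{int}\mathcal K^{n_i}$, let $\phi_i(z):=-\ln(z_1^2-\|z_2\|^2)$ and $\|h\|_z:=(h^T\nabla^2\phi_i(z)h)^{1/2}$. The function $\phi_i$ is a logarithmically homogeneous self-concordant barrier with parameter 2. Hence it has the following properties.

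**Proposition 2.1** [17, Chapter 2] *Let $z\in\operatorname{int}\mathcal K^{n_i}$ and $t=\|h\|_z$.*

*(a) If $t\le1$, then $z+h\in\mathcal K^{n_i}$. If $t<1$, then $z+h$ is an interior point.*

*(b) If $t\le1/2$, then $(1-6t)\nabla^2\phi_i(z)\preceq\nabla^2\phi_i(z+h)\preceq(1+6t)\nabla^2\phi_i(z)$.*

*(c) $\nabla^2\phi_i(z)z=-\nabla\phi_i(z)$ and $\|z\|_z^2=2$.*

*(d) If $h\in\mathcal K^{n_i}$, then $t\le-\nabla\phi_i(z)^Th$.*

### 2.2 Polynomials of a Gaussian Vector

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, and let $\|\cdot\|_s$ denote the $L^s$ norm of a function of $\xi$. For an affine map $v(\xi)=a+Y\xi$, we have $\|v\|_2^2=\|a\|^2+\|Y\|_F^2$. We use Gaussian integration by parts, hypercontractivity and concentration in the following form.

**Proposition 2.2** [3, 11]

*(a) Let $p$ be a polynomial, $w(\xi)=a+Y\xi$, and $q(\xi)=\xi^Tw(\xi)-\operatorname{tr}Y$. Then $\mathbb E[\nabla p^Tw]=\mathbb E[qp]$ and $\|q\|_2\le\sqrt2\|w\|_2$.*

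*(b) If $p$ has degree at most $j$ and $s\ge2$, then $\|p\|_s\le(s-1)^{j/2}\|p\|_2$.*

*(c) For any matrix $M$ and any $t>0$, the event $\|M\xi\|>\|M\|_F+t\|M\|$ has probability at most $e^{-t^2/2}$.*

Markov's inequality [2] states that $\max_{[0,1]}|\chi'|\le2d^2\max_{[0,1]}|\chi|$ for a univariate polynomial $\chi$ of degree at most $d$. In particular,

$$\chi(0)=0\ \text{ and }\ \chi'\ge0\text{ on }[0,1]\quad\Longrightarrow\quad\chi'(1)\le2d^2\chi(1). \tag{2.1}$$

Our function is monotone only on the cone, and a Gaussian vector may leave the cone. The next lemma shows that this does no harm if it happens rarely.

**Lemma 2.1** *Let $p$ be a polynomial of degree at most $k$ with $\operatorname{Prob}\{p(\xi)<0\}\le\beta$. Then $\mathbb Ep\ge0$. Moreover, for every polynomial $q$ of degree at most 2,*

$$\mathbb E|qp|\le12k\,\|q\|_2\,\mathbb Ep .$$

*Proof.* Hölder's inequality gives $\|p\|_2^2\le\|p\|_1^{2/3}\|p\|_4^{4/3}$. With Proposition 2.2 (b), this yields $\|p\|_2\le3^k\|p\|_1$. Hence

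$$\mathbb E\max(-p,0)\le\sqrt\beta\,\|p\|_2\le\|p\|_1/4,$$

and so $\mathbb Ep\ge\|p\|_1/2$.

Let $s$ be the conjugate exponent of $2k$. Interpolation between $L^1$ and $L^2$ gives

$$\|p\|_s\le\|p\|_1^{1-1/k}\|p\|_2^{1/k}\le3\|p\|_1\le6\,\mathbb Ep.$$

Since $\|q\|_{2k}\le2k\|q\|_2$, the result follows from Hölder's inequality. ∎

## 3 Newton Step for Gaussian Centering

In this section, the cone plays no role. Let $P:\mathbb R^n\to\mathbb R^n$ be a polynomial map of degree at most $d$, and put $S_P:=\operatorname{sym}P'$. We look for an affine change of variables after which

$$\mathbb EP(\xi)=0,\qquad\mathbb ES_P(\xi)=I. \tag{3.1}$$

**Definition 3.1**

*(a) A symmetric matrix polynomial $S$ of degree at most $d-1$ is* almost positive *if $S(\xi)\succeq O$ with probability at least $1-\beta$.*

*(b) The map $P$ is* almost monotone *if $\xi\mapsto S_P(a+T\xi)$ is almost positive whenever $\|a\|\le1$ and $\|T\|\le2$.*

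If $S$ is almost positive, then Lemma 2.1 shows that $N_S(v):=(\mathbb E\,v^TSv)^{1/2}$ is a seminorm on the affine maps. When $S_P$ is almost positive, we define, for $v(\xi)=a+Y\xi$,

$$\|v\|_P^2:=N_{S_P}(v)^2+\|Y\|_F^2,\qquad \ell_P(v):=\mathbb E\,(P(\xi)-\xi)^Tv(\xi).$$

Let $\mathcal A$ be the space of affine maps $a+Y\xi$ with $Y$ symmetric. Since $\mathbb E[P\xi^T]=\mathbb EP'$, condition (3.1) says that $\ell_P$ vanishes on $\mathcal A$. We measure its violation by

$$\theta(P):=\inf\{\theta\ge0\mid|\ell_P(v)|\le\theta\|v\|_P\text{ for all }v\in\mathcal A\}.$$

An element $u(\xi)=h+Z\xi$ of $\mathcal A$ transforms $P$ into

$$P_u(\xi):=(I+Z)P(\xi+u(\xi)).$$

Linearizing the condition (3.1) for $P_u$ at $u=0$, we obtain the Newton equation

$$\mathbb E\,(P'u+ZP)^Tv=-\ell_P(v)\quad\text{for all }v\in\mathcal A. \tag{3.2}$$

This is a square linear system of order $n(n+3)/2$ in $(h,Z)$. Its analysis rests on three lemmas.

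**Lemma 3.1** *Let $S$ be almost positive, let $v,\bar v,w$ be affine maps, and let $Y$ be any $n\times n$ matrix.*

*(a) If $q$ has degree at most 2, then $|\mathbb E\,q\,v^TS\bar v|\le12k\|q\|_2N_S(v)N_S(\bar v)$.*

*(b) $N_S(Yw)\le5\sqrt{k\|\mathbb ES\|}\,\|Y\|_F\|w\|_2$.*

*Proof.* (a) For $v=\bar v$, this is Lemma 2.1 with $p=v^TSv$. The general case follows by polarization and scaling.

(b) Write $Yw=\sum_jw_jy_j$, where $y_j$ are the columns of $Y$ and $w_j$ are the components of $w$. Since $w_j$ is affine, we have $\|w_j^2\|_2\le\sqrt3\|w_j\|_2^2$. Applying (a) with $q=w_j^2$, we obtain

$$N_S(w_jy_j)^2\le21k\,\|w_j\|_2^2\;y_j^T(\mathbb ES)y_j. \tag{3.3}$$

The triangle and Cauchy-Schwarz inequalities complete the proof. ∎

The second lemma compares $\|\cdot\|_P$ with the $L^2$ norm. This is the only place in this section where the dimension enters, and it enters only through $\ln n$.

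**Lemma 3.2** *Let $P$ be almost monotone with $\theta(P)\le\theta_0$. Then $\frac12I\preceq\mathbb ES_P\preceq2I$, and*

$$\|v\|_2\le6\kappa\|v\|_P\quad\text{for all }v\in\mathcal A, \tag{3.4}$$

$$\|Yw\|_P\le8\sqrt k\,\|Y\|_F\|w\|_2\quad\text{for all matrices }Y\text{ and affine maps }w. \tag{3.5}$$

*Proof.* Write $W=\mathbb ES_P$ and $N=N_{S_P}$. For a unit vector $e$, put $\lambda=e^TWe\ge0$ and $v=ee^T\xi$. Then $\ell_P(v)=\lambda-1$, and (3.3) gives $\|v\|_P^2\le21k\lambda+1$. Hence

$$|\lambda-1|\le\theta_0\sqrt{21k\lambda+1}\le(\lambda+1)/3,$$

so that $1/2\le\lambda\le2$. Inequality (3.5) now follows from Lemma 3.1 (b).

To prove (3.4), we first consider an orthogonal projector $Q$. Put

$$\xi_s=(I-Q)\xi+sQ\xi,\qquad\chi(s)=\mathbb E\,P(\xi_s)^TQ\xi .$$

Then $\chi$ is a polynomial of degree at most $d$. We have $\chi(0)=0$, since $Q\xi$ and $(I-Q)\xi$ are independent. We also have $\chi(1)=\operatorname{tr}(QW)\le2\operatorname{rank}Q$. Since $P$ is almost monotone,

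$$\chi'(s)=\mathbb E\,(Q\xi)^TS_P(\xi_s)Q\xi\ge0\qquad(0\le s\le1).$$

Therefore (2.1) gives $N(Q\xi)^2=\chi'(1)\le4d^2\operatorname{rank}Q$.

Next, let $Y\succeq O$ have eigenvalues $y_1\ge\cdots\ge y_n$, and put $y_{n+1}=0$. Then $Y=\sum_j(y_j-y_{j+1})Q_j$ with orthogonal projectors $Q_j$ of rank $j$. Hence

$$N(Y\xi)\le2d\sum_j(y_j-y_{j+1})\sqrt j\le2d\sum_j\frac{y_j}{\sqrt j}\le2d\sqrt{1+\ln n}\,\|Y\|_F .$$

Splitting a symmetric matrix $Y$ into its positive and negative parts, we obtain $N(Y\xi)\le3\kappa\|Y\|_F$.

Finally, for $v=a+Y\xi\in\mathcal A$,

$$\|a\|\le\sqrt2N(a)\le\sqrt2\big(N(v)+3\kappa\|Y\|_F\big).$$

Since $\|v\|_2\le\|a\|+\|Y\|_F$ and $\kappa\ge2$, this proves (3.4). ∎

The third lemma takes the place of the self-concordance assumption.

**Lemma 3.3** *Let $P$ be almost monotone with $\mathbb ES_P\preceq2I$. Let $u=h+Z\xi\in\mathcal A$ satisfy $\|u\|_2\le1/(500k)$. For $t\in[0,1]$ and an affine map $v=a+Y\xi$, put*

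$$S_t(\xi)=S_P(\xi+tu(\xi)),\qquad\|v\|_{P,t}^2=N_{S_t}(v)^2+\|Y\|_F^2 .$$

*Then, for all affine maps $v,\bar v,w$,*

$$\big|\mathbb E\,v^TS_P'(\xi+tu)[w]\,\bar v\big|\le50k\,\|w\|_2\|v\|_{P,t}\|\bar v\|_{P,t}, \tag{3.6}$$

$$0.95\|v\|_P\le\|v\|_{P,t}\le1.06\|v\|_P, \tag{3.7}$$

*where $S_P'(\cdot)[w]$ is the derivative of $S_P$ in the direction $w$.*

*Proof.* Each $S_t$ is almost positive by Definition 3.1 (b). Write $N_t=N_{S_t}$ and $W_t=\mathbb ES_t$. Put $\tilde w=(I+tZ)^{-1}w$, so that $\|\tilde w\|_2\le2\|w\|_2$. The derivative of $S_t$ in the direction $\tilde w$ equals $S_P'(\xi+tu)[w]$.

Let $Y$ and $\bar Y$ be the linear parts of $v$ and $\bar v$. Proposition 2.2 (a), applied to $v^TS_t\bar v$ and $\tilde w$, gives

$$\mathbb E\,v^TS_P'(\xi+tu)[w]\bar v=\mathbb E\,q\,v^TS_t\bar v-\mathbb E\,(Y\tilde w)^TS_t\bar v-\mathbb E\,v^TS_t\bar Y\tilde w,$$

where $q$ has degree at most 2 and $\|q\|_2\le2\sqrt2\|w\|_2$. By Lemma 3.1, the absolute value of the right-hand side is at most

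$$\|w\|_2\Big\{34kN_t(v)N_t(\bar v)+10\sqrt{k\|W_t\|}\,\big(\|Y\|_FN_t(\bar v)+\|\bar Y\|_FN_t(v)\big)\Big\}. \tag{3.8}$$

First take $w=u$, and let $v=\bar v=a$ be constant. Then

$$\Big|\frac{d}{dt}a^TW_ta\Big|\le34k\|u\|_2\,a^TW_ta,$$

and Gronwall's inequality gives $W_t\preceq4I$. Substituting this bound into (3.8) and using $k\ge2$, we obtain (3.6).

Next take $w=u$ and $\bar v=v$ in (3.6). This gives $|\frac d{dt}\|v\|_{P,t}^2|\le\frac1{10}\|v\|_{P,t}^2$, which implies (3.7). ∎

We can now prove the main theorem of this section. It requires no bound on the skew-symmetric part of $P'$, which becomes arbitrarily large in the algorithm.

**Theorem 3.1** *Let $P$ be almost monotone with $\theta:=\theta(P)\le\theta_0$. Then (3.2) has a unique solution $u=h+Z\xi\in\mathcal A$. It satisfies $\|u\|_P\le2\theta$ and $\|u\|_2\le12\kappa\theta$. Moreover, for all $v\in\mathcal A$,*

$$|\ell_{P_u}(v)|\le3000\,k\kappa\,\theta^2\|v\|_P,\qquad\|v\|_{P_u}\ge0.9\|v\|_P. \tag{3.9}$$

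*Proof.* Write $\ell=\ell_P$. We proceed in four steps.

**Step 1. Solvability.** For any $u=h+Z\xi\in\mathcal A$, the map $Zu=Zh+Z^2\xi$ also belongs to $\mathcal A$, and $\mathbb E\,\xi^TZu=\|Z\|_F^2$. Hence

$$\mathbb E\,(P'u+ZP)^Tu=\|u\|_P^2+\ell(Zu)\ge(1-48\sqrt k\,\kappa\theta)\|u\|_P^2\ge\tfrac12\|u\|_P^2,$$

where the first inequality follows from (3.4) and (3.5). By (3.4), $\|\cdot\|_P$ is a norm on $\mathcal A$. Thus (3.2) has a unique solution $u$. Taking $v=u$ in (3.2) gives $\|u\|_P\le2\theta$. Consequently $\|Z\|_F\le2\theta$ and $\|u\|_2\le12\kappa\theta$, so that Lemma 3.3 applies.

**Step 2. Comparison of norms.** Fix $v=a+Y\xi\in\mathcal A$ with $\|v\|_P=1$, and put $\tilde v=(I+Z)v$. By (3.4) and (3.5), we have $\|Zv\|_P\le96\sqrt k\,\kappa\theta\le0.01$. With (3.4) and (3.7), this gives

$$0.94\le\|\tilde v\|_{P,t}\le1.1,\qquad\|\tilde v\|_2\le6.6\kappa,\qquad\|u\|_{P,t}\le2.2\theta. \tag{3.10}$$

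The matrix polynomial $S_{P_u}=(I+Z)S_1(I+Z)$ is almost positive, and

$$\|v\|_{P_u}^2=N_{S_1}(\tilde v)^2+\|Y\|_F^2\ge(1+\|Z\|)^{-2}\|\tilde v\|_{P,1}^2 .$$

This proves the second inequality of (3.9).

For the first inequality, we use (3.2) to write

$$\ell_{P_u}(v)=\mathbb E\,\big(P(\xi+u)-P-P'u\big)^T\tilde v+\mathbb E\,(P'u)^TZv. \tag{3.11}$$

**Step 3. The first term of (3.11).** The second derivative of a map is determined by the first derivative of its symmetrized Jacobian:

$$P''[u,u]^T\tilde v=2\,\tilde v^TS_P'[u]\,u-u^TS_P'[\tilde v]\,u .$$

This follows by expanding the right-hand side. By Taylor's formula, (3.6) and (3.10), the first term of (3.11) has absolute value at most

$$\tfrac12\cdot50k\,\big\{2(12\kappa\theta)(1.1)(2.2\theta)+(6.6\kappa)(2.2\theta)^2\big\}\le2300\,k\kappa\theta^2 .$$

**Step 4. The second term of (3.11).** Put

$$v_1=Zv=Za+ZY\xi,\qquad v_2=Za+YZ\xi,\qquad v_\pm=(v_1\pm v_2)/2 .$$

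Then $v_+\in\mathcal A$, so that (3.2) gives

$$\mathbb E\,(P'u)^Tv_+=-\ell(v_+)-\mathbb E\,P^TZv_+ .$$

The map $v_-$ is linear and skew-symmetric. Hence Proposition 2.2 (a) holds for $p=P^Tu$ and $w=v_-$ with $q=0$. It gives $\mathbb E\,(P'v_-)^Tu=-\mathbb E\,P^TZv_-$, and therefore

$$\mathbb E\,(P'u)^Tv_-=2\,\mathbb E\,u^TS_Pv_-+\mathbb E\,P^TZv_- .$$

Adding the two identities and using $v_+-v_-=v_2$, we obtain

$$\mathbb E\,(P'u)^TZv=-\ell(v_+)+2\,\mathbb E\,u^TS_Pv_--\ell(Zv_2)-\operatorname{tr}(ZYZ). \tag{3.12}$$

Note that $Zv_2=Z^2a+ZYZ\xi$ belongs to $\mathcal A$.

By (3.5), both $\|v_1\|_P$ and $\|v_2\|_P$ are at most $8\sqrt{2k}\,\|Z\|_F\|v\|_2\le96k\kappa\theta$. The same bound then holds for $\|v_\pm\|_P$. Moreover,

$$\|Zv_2\|_P\le8\sqrt k\,\|Z\|_F^2\|v\|_2\le\theta,\qquad|\operatorname{tr}(ZYZ)|\le4\theta^2.$$

Thus (3.12) has absolute value at most $(96+384)k\kappa\theta^2+5\theta^2\le500k\kappa\theta^2$. Together with Step 3, this proves the first inequality of (3.9). ∎

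## 4 Algorithm for Solving SOCCP

In this section, we fix $R\ge1$ and assume that $f$ is a polynomial map of degree at most $d$ that is monotone on

$$\mathcal K_R:=\{x\in\mathcal K\mid\|x\|\le5R\}.$$

Then $\operatorname{sym}f'\succeq O$ on $\mathcal K_R$. We put

$$\Lambda:=1+\max_{x\in\mathcal K_R}\big(\|f(x)\|+\|f'(x)\|\big).$$

The algorithm does not use $\Lambda$, and the iteration bound contains only its logarithm.

### 4.1 Smoothing and Regularization

Define

$$\omega_i:=10^6(n_i+k+\ln m),\qquad\nu:=\sum_{i=1}^m\omega_i,\qquad\rho:=\nu/R^2 .$$

For $x=(x^1,\dots,x^m)\in\operatorname{int}\mathcal K$, let

$$\phi(x):=\sum_{i=1}^m\omega_i\phi_i(x^i),\qquad\psi(x):=\phi(x)+\frac\rho2\|x\|^2 .$$

The equation $f(x)+\mu\nabla\psi(x)=0$ describes a smoothing and regularization path of the type used in [9]. Its regularization parameter is $\mu\rho$, and its smoothing parameter in the $i$th cone is $\sqrt{2\mu\omega_i}$, for the kernel $(\sqrt{t^2+4}+t)/2$.

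We now smooth $f$ as well. With $x\in\operatorname{int}\mathcal K$, a nonsingular matrix $B$ and $\mu>0$, we associate

$$D:=B^T\nabla^2\psi(x)B,\qquad P(\xi):=\frac1\mu B^Tf(x+B\xi)+B^T\nabla\psi(x)+D\xi. \tag{4.1}$$

For this map, the conditions (3.1) read

$$\mathbb Ef(x+B\xi)+\mu\nabla\psi(x)=0,\qquad(BB^T)^{-1}=\frac1\mu\,\mathbb E\operatorname{sym}f'(x+B\xi)+\nabla^2\psi(x).$$

The weights $\omega_i$ keep the Gaussian vector inside the cone with high probability.

**Lemma 4.1** *Suppose that $\|x\|\le4R$ and $D\preceq4I$. If $\|a\|\le1$ and $\|T\|\le2$, then $x+B(a+T\xi)\in\mathcal K_R$ with probability at least $1-\beta$. Consequently $S_P(a+T\xi)-D$ is almost positive, $P$ is almost monotone, and*

$$N_{S_P}(v)^2\ge\mathbb E\,v^TDv\quad\text{for every affine map }v. \tag{4.2}$$

*Proof.* Write $D=D_0+D_1+\cdots+D_m$, where $D_0=\rho B^TB$ and $D_i$ is the contribution of $\omega_i\phi_i$. Then $O\preceq D_i\preceq4I$ and $\operatorname{rank}D_i\le n_i$, where $n_0:=n$.

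Put $y=a+T\xi$ and $t^2=8k+2\ln m$. By Proposition 2.2 (c), outside an event of probability at most $(m+1)e^{-t^2/2}\le2e^{-4k}\le\beta$, we have

$$y^TD_iy\le(2+4\sqrt{n_i}+4t)^2\le52(n_i+t^2)\qquad(i=0,\dots,m).$$

For $i\ge1$, the right-hand side is at most $\omega_i$. Thus $x+By\in\mathcal K$ by Proposition 2.1 (a). For $i=0$, it is at most $\nu$, so that $\|By\|\le R$. This proves the first assertion.

The others follow from Lemma 2.1 and the identity $S_P(y)-D=\mu^{-1}B^T\operatorname{sym}f'(x+By)\,B$. ∎

### 4.2 Centered Triples

**Definition 4.1** *A triple $(x,B,\mu)$ as in (4.1) is* centered *if $\|x\|\le4R$, $D\preceq4I$ and $\theta(P)\le\theta_0$.*

We first show that a Newton step improves a centered triple.

**Lemma 4.2** *Let $(x,B,\mu)$ be centered with $\|x\|\le3R$, and let $(h,Z)$ solve (3.2). Put $x^+=x+Bh$ and $B^+=B(I+Z)$. Then $(x^+,B^+,\mu)$ is centered, and its map $P^+$ satisfies $\theta(P^+)\le\theta_0/10$.*

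*Proof.* Let $u=h+Z\xi$, $\theta=\theta(P)$ and $H=\nabla^2\psi(x)$. By (4.2), Lemma 3.2 and Theorem 3.1,

$$D\preceq\mathbb ES_P\preceq2I,\qquad h^TDh\le\|u\|_P^2\le4\theta^2 .$$

With $t_i=\|(Bh)^i\|_{x^i}$, the second inequality becomes

$$\sum_i\omega_it_i^2+\rho\|Bh\|^2\le4\theta^2 .$$

Hence $t_i\le1/2$, $x^+\in\operatorname{int}\mathcal K$ and $\|x^+\|\le4R$. The matrix $B^+$ is nonsingular because $\|Z\|\le2\theta$.

Put $G=H^{-1/2}(\nabla^2\psi(x^+)-H)H^{-1/2}$. This matrix is block diagonal, and its $i$th block has norm at most $6t_i$ by Proposition 2.1 (b). Since $\omega_i\ge10^6n_i$,

$$\|G\|_F\le6\Big(\sum_in_it_i^2\Big)^{1/2}\le0.012\,\theta .$$

The same bound holds with $x^+$ replaced by any point of the segment from $x$ to $x^+$.

A direct substitution in (4.1) shows that $P^+(\xi)=P_u(\xi)+b+M\xi$, where

$$b=(B^+)^T\big(\nabla\psi(x^+)-\nabla\psi(x)-HBh\big),\qquad M=(B^+)^TH^{1/2}GH^{1/2}B^+ .$$

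Let $\tilde D=(B^+)^THB^+=(I+Z)D(I+Z)$, so that $\tilde D\preceq3I$. Then

$$\|b\|\le\sqrt3\,(0.012\theta)(2\theta)\le\theta^2/20,\qquad\|M\|_F\le0.036\,\theta,\qquad\pm M\preceq0.012\,\theta\tilde D .$$

In particular, the new matrix $D^+=\tilde D+M$ satisfies $D^+\preceq4I$.

Let $v\in\mathcal A$. From (3.9) and (3.4), we obtain

$$|\ell_{P^+}(v)|\le\big(3000k\kappa\theta^2+0.3\kappa\theta^2+0.036\theta\big)\|v\|_P\le0.07\,\theta\|v\|_P .$$

Lemma 4.1 with $a=h$ and $T=I+Z$ gives $\mathbb E\,v^T\tilde Dv\le\|v\|_{P_u}^2$. Hence, by (3.9),

$$\|v\|_{P^+}^2=\|v\|_{P_u}^2+\mathbb E\,v^TMv\ge(1-0.012\theta)\|v\|_{P_u}^2\ge0.64\|v\|_P^2 .$$

Therefore $\theta(P^+)\le0.07\theta/0.8\le\theta_0/10$. ∎

Next, we determine how much $\mu$ can be reduced. Put

$$\alpha:=\frac{\theta_0}{10\sqrt\nu}.$$

**Lemma 4.3** *If $(x,B,\mu)$ is centered and $\theta(P)\le\theta_0/10$, then $(x,B,\mu/(1+\alpha))$ is centered.*

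*Proof.* Let $\hat P$ be the map of the new triple. Since $S_{\hat P}=S_P+\alpha(S_P-D)$, inequality (4.2) gives $\|v\|_{\hat P}\ge\|v\|_P$. For $v=a+Y\xi\in\mathcal A$, we have

$$\ell_{\hat P}(v)=(1+\alpha)\ell_P(v)+\alpha\big\{\operatorname{tr}((I-D)Y)-\nabla\psi(x)^TBa\big\}.$$

Here $\|I-D\|_F\le3\sqrt n$. By Proposition 2.1 (c) and (4.2),

$$|\nabla\psi(x)^TBa|\le\big(\sqrt{2\nu}+\sqrt\rho\,\|x\|\big)(a^TDa)^{1/2}\le(\sqrt2+4)\sqrt\nu\,\|v\|_P .$$

Thus $\theta(\hat P)\le2\theta(P)+6\alpha\sqrt\nu\le\theta_0$. ∎

The matrix $B$ need not tend to zero with $\mu$. Nevertheless, a centered triple gives an approximate solution of the original, unsmoothed problem.

**Proposition 4.1** *Let $(x,B,\mu)$ be centered. Then*

$$\frac1\mu f(z)^T(x-z)+\frac\rho2\big(\|x\|^2-\|z\|^2\big)\le3\nu\quad\text{for all }z\in\mathcal K_R, \tag{4.3}$$

*and*

$$\|r(x)\|^2\le64\Lambda\nu\mu. \tag{4.4}$$

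*Proof.* Put $X=x+B\xi$ and

$$\chi(s)=\frac1\mu\,\mathbb E\,\big(f(z+s(X-z))-f(z)\big)^T(X-z).$$

For $s\in[0,1]$, the derivative $\chi'(s)$ is the expectation of a polynomial in $\xi$ of degree at most $k$. This polynomial is nonnegative whenever $X\in\mathcal K_R$. Lemmas 2.1 and 4.1 therefore give $\chi'(s)\ge0$. By (2.1), the number $A:=\chi'(1)$ satisfies $\chi(1)\ge A/(2d^2)$.

Let $\sigma^2=(x-z)^T\nabla^2\psi(x)(x-z)$ with $\sigma\ge0$, and consider $v(\xi)=B^{-1}(x-z)+\xi\in\mathcal A$. Since $Bv=X-z$, we have

$$\ell_P(v)=\frac1\mu f(z)^T(x-z)+\chi(1)+\nabla\psi(x)^T(x-z)+\operatorname{tr}D-n,$$

$$\|v\|_P^2=A+\sigma^2+\operatorname{tr}D+n\le A+\sigma^2+5n .$$

We now use $\ell_P(v)\le\theta_0\|v\|_P$ and $\theta_0\sqrt A-A/(2d^2)\le\theta_0^2d^2/2\le1/2$. This yields

$$\frac1\mu f(z)^T(x-z)+\nabla\psi(x)^T(x-z)\le n+\frac12+\sqrt{5n}+\sigma. \tag{4.5}$$

By Proposition 2.1 (c) and (d), and since $\omega_i\ge1$,

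$$\sigma\le\sqrt{2\nu}-\nabla\phi(x)^Tz+\sqrt\rho\,\|x-z\|\le\sqrt{2\nu}-\nabla\phi(x)^Tz+\frac\rho2\|x-z\|^2+\frac12,$$

$$\nabla\psi(x)^T(x-z)=-2\nu-\nabla\phi(x)^Tz+\frac\rho2\big(\|x\|^2-\|z\|^2+\|x-z\|^2\big).$$

Substituting these into (4.5), we see that the left-hand side of (4.3) is at most $2\nu+n+1+\sqrt{5n}+\sqrt{2\nu}\le3\nu$.

To prove (4.4), write $r=r(x)$. Since $x\in\mathcal K$, the properties of the projection give $\|r\|\le\|f(x)\|\le\Lambda$ and $f(x)^Tr\ge\|r\|^2$. Let $z=x-r/(2\Lambda)$. This point lies between $x$ and $[x-f(x)]_+$, and $\|z\|\le4R+1/2$. Hence $z\in\mathcal K_R$, and (4.3) gives

$$16\nu\mu\ge f(z)^T(x-z)\ge\frac1{2\Lambda}\big(\|r\|^2-\Lambda\|x-z\|\|r\|\big)=\frac{\|r\|^2}{4\Lambda}.\qquad∎$$

### 4.3 Algorithm and Its Complexity

**Algorithm 4.1** *Choose $R\ge1$ and $\delta\in(0,1]$.*

**(Step 0)** *Let $x$ have the blocks $x^i=(\sqrt{2\omega_i/\rho},0)$. Set*

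$$B:=\frac{I}{\sqrt{2\rho}},\qquad\mu:=\mu_0:=\frac{1+(\mathbb E\|f(x+B\xi)\|^2)^{1/2}}{\theta_0\sqrt{2\rho}} .$$

**(Step 1)** *If $\|r(x)\|\le\delta$, return $x$. Otherwise, if $\|x\|>3R$, stop and report that no solution has norm at most $R$.*

**(Step 2)** *Form $P$ by (4.1), and solve the linear system (3.2) for $(h,Z)$.*

**(Step 3)** *Set $(x,B,\mu):=(x+Bh,\ B(I+Z),\ \mu/(1+\alpha))$, and go to Step 1.*

The following theorem is the main result of this paper.

**Theorem 4.1** *Let $f$ be a polynomial map of degree at most $d$ that is monotone on $\mathcal K_R$. Then Algorithm 4.1 is well defined, and it stops after*

$$O\Big(d^2\sqrt{\big(n+m(d+\ln m)\big)\ln(2n)}\;\ln\frac{2nd\Lambda R}{\delta}\Big) \tag{4.6}$$

*iterations, where the hidden constant is absolute. It either returns $x\in\mathcal K$ with $\|r(x)\|\le\delta$, or correctly reports that (1.1) has no solution of norm at most $R$.*

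*Proof.* At the initial point, we have $\|x\|=\sqrt2R$, $\nabla\psi(x)=0$ and $\nabla^2\psi(x)=2\rho I$. Hence $D=I$, and (4.2) gives $\|v\|_P\ge\|v\|_2$. By the choice of $\mu_0$, it follows that $\theta(P)\le\|P-\xi\|_2\le\theta_0$. Thus the initial triple is centered.

By Theorem 3.1 and Lemmas 4.2 and 4.3, every linear system in Step 2 is nonsingular, and every triple examined in Step 1 is centered.

Suppose that $x^*$ is a solution with $\|x^*\|\le R$. Since $\mathcal K$ is self-dual, $f(x^*)^T(x-x^*)=f(x^*)^Tx\ge0$. Then (4.3) gives $\|x\|^2\le7R^2$ at every iteration. Hence the report in Step 1 is correct whenever it is made.

It remains to count the iterations. Let $F=\mathbb E\|f(x+B\xi)\|^2$ at the initial point. We split this expectation according to whether $x+B\xi\in\mathcal K_R$. Lemma 4.1 and Proposition 2.2 (b) give

$$F\le\Lambda^2+\sqrt\beta\sum_{l=1}^n\|f_l(x+B\xi)\|_4^2\le\Lambda^2+3^d\sqrt\beta\,F\le\Lambda^2+F/4 .$$

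Therefore $\mu_0\le3\Lambda R/(\theta_0\sqrt{2\nu})$.

After $j$ iterations, we have $\mu=\mu_0(1+\alpha)^{-j}$. By (4.4), the algorithm stops at the latest when $64\Lambda\nu\mu\le\delta^2$. Since $1/\alpha=10^6k^2\sqrt{\nu(1+\ln n)}$, this gives (4.6). ∎

The entries of (3.2) are expectations of polynomials. They are obtained by expanding $P$ in monomials and inserting the moments of the normal distribution, so no sampling or numerical integration is needed. For fixed $d$, an iteration takes a polynomial number of arithmetic operations and square roots. Since linear systems can be solved in polylogarithmic parallel time [6], the parallel arithmetic time for fixed $d$ is also bounded by (4.6), up to a power of $\ln(2n)$.

## 5 Applications

We first remove the need to know $R$.

**Corollary 5.1** *Let $f$ be a polynomial map of degree at most $d$ that is monotone on $\mathcal K$, and let (1.1) have a solution $x^*$. Put $R_0=2nd(1+|f|)/\delta$, where $\delta\in(0,1]$. Run Algorithm 4.1 with $R=R_0,R_0^2,R_0^4,\dots$ until it returns a point. Then the total number of iterations is*

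$$O\big(d^{7/2}\sqrt n\,\ln(2n)\,\ln(R_0+\|x^*\|)\big).$$

*Proof.* We have $\Lambda\le(d+1)(1+|f|)(5R)^d$. Hence, for $R\ge R_0$, the bound (4.6) is $O(d^{7/2}\sqrt n\ln(2n)\ln R)$. A run with $R\ge\|x^*\|$ returns a point, so the last value of $R$ is at most $\max\{R_0,\|x^*\|^2\}$. Since $\ln R$ doubles between runs, the bound for the last run dominates the sum. ∎

Next, consider the convex program

$$\text{Minimize }c(z)\quad\text{subject to }\gamma(z)\in\mathcal K. \tag{5.1}$$

Here $c:\mathbb R^s\to\mathbb R$ is convex, and $\lambda^T\gamma$ is concave for every $\lambda\in\mathcal K$. This covers any combination of convex inequalities and affine second-order cone constraints. Put $L(z,\lambda)=c(z)-\lambda^T\gamma(z)$.

**Corollary 5.2** *Let $c$ and $\gamma$ be polynomials of fixed degree, and let (5.1) have a KKT pair $(z^*,\lambda^*)$. For $\delta\in(0,1]$, a pair $(z,\lambda)$ with*

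$$\lambda\in\mathcal K,\qquad\|\nabla_zL(z,\lambda)\|\le\delta,\qquad\|\lambda-[\lambda-\gamma(z)]_+\|\le\delta$$

*can be found in $O(\sqrt{n+s}\,\ln(n+s)\ln(C/\delta))$ iterations, where*

$$C=(n+s)(1+|c|+|\gamma|)(1+\|z^*\|+\|\lambda^*\|).$$

*Proof.* As in [9, Section 6], write $z=z'-z''$ with $z',z''\ge0$, and put

$$f(\lambda,z',z'')=\big(\gamma(z),\ \nabla_zL(z,\lambda),\ -\nabla_zL(z,\lambda)\big).$$

On $\mathcal K\times\mathbb R^{2s}_+$, the function $L$ is convex in $(z',z'')$ and affine in $\lambda$. Hence $f$ is monotone on this cone. The KKT pair gives a solution of the corresponding SOCCP, so Corollary 5.1 applies.

At the returned point, $z',z''\ge0$. Thus one of the two residual components $\min\{z'_l,(\nabla_zL)_l\}$ and $\min\{z_l'',-(\nabla_zL)_l\}$ equals $-|(\nabla_zL)_l|$. This gives the bound on $\nabla_zL$. The last bound is the first block of the residual. ∎

The solution set of this reformulation is always unbounded, because the same nonnegative vector can be added to $z'$ and $z''$. It is therefore essential that Theorem 4.1 does not assume boundedness.

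Finally, the polynomial dependence on $d$ in (4.6) allows us to treat analytic functions.

**Corollary 5.3** *Let $R\ge1$ and $\delta\in(0,1]$. Let $f$ be monotone on $\mathcal K_R$, and let (1.1) have a solution $x^*$ with $\|x^*\|\le R$. Suppose that $f$ extends holomorphically to the complex Euclidean ball of radius $12R$ about the origin, with norm at most $\Gamma\ge1$. Then Algorithm 4.1, applied to a regularized Taylor polynomial of $f$, finds $x\in\mathcal K$ with $\|r(x)\|\le\delta$ in*

$$O\big(\sqrt n\,\ln(2n)\,\ln^{7/2}(2n\Gamma R/\delta)\big)$$

*iterations.*

*Proof.* Let $d=\lceil\log_2(10^5\Gamma^2R/\delta^2)\rceil$ and $\eta=2^{-d}\Gamma$. Let $p$ be the Taylor polynomial of $f$ of degree $d$ at the origin. Cauchy's estimates give $\|f-p\|\le\eta$ on the complex ball of radius $6R$, and hence $\|f'-p'\|\le\eta/R$ on $\mathcal K_R$.

Thus $\tilde f(x)=p(x)+\eta x/R$ is monotone on $\mathcal K_R$. It satisfies $\|\tilde f-f\|\le6\eta$ there, and its constant $\Lambda$ is at most $3\Gamma$. We run the algorithm on $\tilde f$ with tolerance $\delta/2$.

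At every iterate after the initial one, the preceding residual test has failed. By (4.4), this implies $\nu\mu\ge\delta^2/(1536\Gamma)\ge30\eta R$. Since $\|x-x^*\|\le5R$, we obtain

$$\tilde f(x^*)^T(x-x^*)\ge-30\eta R\ge-\nu\mu .$$

Then (4.3) gives $\|x\|\le3R$, so the algorithm ends by returning a point. Its residual for $f$ is at most $\delta/2+6\eta\le\delta$. The iteration bound follows from (4.6). ∎

In Corollary 5.3 the degree grows with $\ln(1/\delta)$. Forming the linear system may therefore take a quasi-polynomial number of operations, although its order remains $n(n+3)/2$.

## 6 Final Remarks

We have shown that a solvable SOCCP whose function is a polynomial of fixed degree, monotone on the cone, can be solved to accuracy $\delta$ in $\tilde O(\sqrt n\log(1/\delta))$ Newton steps. The regularization term makes strict feasibility and boundedness of the solution set unnecessary. The Gaussian smoothing of $f$ makes a scaled Lipschitz or compatibility condition unnecessary.

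The bounds concern Algorithm 4.1 in exact arithmetic. We have not analyzed rounding errors or carried out numerical experiments, and the constants are far too conservative for computation. The iterates stay in the interior of the cone, and our results give no iteration bound for the algorithm of [9] itself.

Two questions remain. The first is whether the system (3.2) can be replaced by a few systems of order $n$ without losing the bound. The second concerns problems with a few large cones. For linear problems, interior-point bounds depend on $\sqrt m$ rather than $\sqrt n$, and it would be interesting to know how much dependence on $n$ is necessary for polynomial functions.
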